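# Almost Linear Lower Bound for χ²-Divergence Dissipation in Stochastic Hamiltonian Systems with Anharmonic Polynomial Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $\chi^2$-divergence $K(t)$ of a dissipative stochastic Hamiltonian system from its Maxwell-Boltzmann equilibrium has zero time derivative whenever the momentum is Maxwellian and independent of the position. Vladimirov has shown that such break times are isolated until equilibrium is reached. We consider systems on $\mathbb R^n$ with constant mass and damping matrices, whose potential is a polynomial of degree $d\ge4$ with a positive definite leading form, and assume that $K(0)<\infty$. We prove that these systems have no pre-equilibrium breaks at positive times. This follows from the instantaneous bound $-\dot K(t)\ge cK(t)^{1+\delta}/K(t-\tau)^{\delta}$, which holds for any $\tau,\delta>0$ and all pre-equilibrium $t\ge\tau$, with $c>0$ independent of $t$ and of the initial distribution. For every quartic potential in this class, the bound fails at $\delta=0$. For quadratic potentials, it fails for every $\delta$. The proof contrasts the regularity of solutions in time, obtained from mechanical similarity, with the blow-up of anharmonic trajectories in complex time.

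**MSC codes:** 35Q84, 82C31, 60H10, 35B65, 47D07, 94A17.

**Keywords:** stochastic Hamiltonian system; $\chi^2$-divergence; entropy dissipation; local equilibrium; strict Lyapunov functional; Gevrey regularity; complex time.

## 1. Introduction

In Langevin dynamics, damping and noise act on the momentum alone. The dissipation of a relative entropy therefore vanishes at every *local equilibrium*, that is, at every distribution under which the momentum is Maxwellian at the bath temperature and independent of the position. This rules out a functional inequality bounding the entropy by its dissipation.

Several methods circumvent this obstacle. Desvillettes and Villani [6] use a second-order differential inequality to show that a solution cannot stay near local equilibria for long unless it is near the global one, and Monmarché [14] uses a third-order inequality. Hypocoercivity modifies the functional [7, 13, 19] or averages it over time [5]. Exponential convergence for potentials of polynomial growth is established in [11, 18]. These results control the decay over intervals of time and allow the dissipation to vanish at individual instants.

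Vladimirov calls such instants *break times*. He proves, under regularity assumptions, that they are isolated before equilibrium is reached, for the Kullback-Leibler entropy [20] and for the $\chi^2$-divergence $K$, or equivalently, Renyi's second-order entropy $\ln(1+K)$ [21]. Breaks do occur in linear systems, where the entropy can have horizontal tangents at equally spaced times [2] (see also [8]). Whether they occur in a given nonlinear system is not decided in [20, 21].

The present paper answers this question quantitatively for polynomial potentials of degree $d\ge4$ on $\mathbb R^n$ with a positive definite leading form, including double wells and finite $\phi^4$ lattices. The mass and damping matrices are constant, and $K(0)<\infty$. For any $\tau>0$ and $\frac{5d-4}{5d-2}<a<1$, we prove that

$$-\dot K(t)\ \ge\ c\,K(t)\exp\Big(-\Big(\ln\frac{K(t-\tau)}{K(t)}\Big)^{a}\Big) \tag{1}$$

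whenever $t\ge\tau$ and $K(t)>0$. The constant $c>0$ depends only on the system, $\tau$ and $a$. Hence there are no pre-equilibrium breaks, and the flow obeys an entropy-dissipation inequality with an exponent arbitrarily close to $1$. For quartic potentials, we show that the exponent $1$ is impossible. We are not aware of an earlier single-time bound of this kind for Langevin dynamics. Its form resembles the observation estimates at one point in time for parabolic equations [3].

The proof compares two rates of growth. The $k$th time derivative of a solution at a positive time is at most $C^kk^{(3/2-2/d)k}$. On the other hand, the time derivatives at a nontrivial local equilibrium must reach the order $k^{(3/2-1/d)k}$, because at high energy they detect the complex singularities of Hamiltonian trajectories.

The first estimate combines Angenent's parameter trick [1] with mechanical similarity [12, §10]. Its weights use the familiar position-momentum cross term [18, 19] with time-dependent coefficients as in [10]. The second uses similarity solutions and their variational equations, known from the theory of Kovalevskaya exponents [22], together with Cauchy estimates on nested domains as in the Cauchy-Kovalevskaya theorem [15].

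Section 2 specifies the systems. Section 3 establishes the regularity of solutions. Section 4 treats complex time, and Section 5 applies the result to local equilibria. Section 6 proves (1), Section 7 discusses its sharpness, and Section 8 concludes. Appendices A and B contain standard auxiliary facts.

## 2. Stochastic Hamiltonian Dynamics with Polynomial Potential

Let the $\mathbb R^n$-valued position $Q_t$ and momentum $P_t$ satisfy

$$\mathrm dQ_t=M^{-1}P_t\,\mathrm dt,\qquad \mathrm dP_t=-(\nabla V(Q_t)+FM^{-1}P_t)\,\mathrm dt+\sqrt{2\mathcal TF}\,\mathrm dW_t. \tag{2}$$

Here, $M$ and $F$ are constant symmetric positive definite matrices, $\mathcal T>0$ is the temperature, and $W$ is a standard Wiener process. Unless stated otherwise, we assume that

$$V\text{ is a real polynomial of degree }d\ge4,\qquad V_d(q)>0\ \text{ for all }q\in\mathbb R^n\setminus\{0\}, \tag{3}$$

where $V_d$ is the homogeneous part of degree $d$. In particular, $d$ is even.

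The change of variables $q\mapsto(M/\mathcal T)^{1/2}q$, $p\mapsto(\mathcal TM)^{-1/2}p$ preserves this class and reduces it to $M=I_n$, $\mathcal T=1$. We use this normalisation and add a constant to $V$ so that $V\ge0$. The letters $c,C$ denote positive constants which may change from line to line. By (3),

$$|q|^d\le C(1+V),\qquad q^{\mathrm T}\nabla V\ge V+3|q|^2-C. \tag{4}$$

The Hamiltonian is $H(x)=V(q)+\frac12|p|^2$, where $x=(q,p)$. The invariant probability measure $\mu$ has density $f_*$ proportional to $\mathrm e^{-H}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. The generator of (2) is

$$\mathcal L=\mathcal X-p^{\mathrm T}F\partial_p+\Delta_F,\qquad \mathcal X:=p^{\mathrm T}\partial_q-\nabla V^{\mathrm T}\partial_p,\qquad \Delta_F:=\sum_{i,j}F_{ij}\partial_{p_i}\partial_{p_j}.$$

Let $\mathcal D$ be the space of smooth functions whose derivatives of all orders $\ge0$, multiplied by any polynomial, belong to $L^2(\mu)$. It is invariant under $\mathcal L$ and lies in its domain (Appendix A).

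Suppose the initial distribution has a density $f_0$ with $f_0/f_*\in L^2(\mu)$, and let $f_t$ be the density of $(Q_t,P_t)$. By Lemma 4 in Appendix A,

$$u_t(q,p):=\frac{f_t(q,-p)}{f_*(q,p)}-1=(\mathrm e^{t\mathcal L}u_0)(q,p),$$

and $u_t$ has zero mean under $\mu$. Let $\Pi$ denote averaging over the standard Gaussian momentum. The $\chi^2$-divergence and its position and momentum components from [21] are

$$K(t)=\|u_t\|^2,\qquad K_1(t)=\|\Pi u_t\|^2,\qquad K_2(t)=\|u_t-\Pi u_t\|^2 .$$

Lemma 1 below shows that $u_t$ is in the domain of $\mathcal L$ for $t>0$. Integration by parts and the Gaussian Poincaré inequality, extended from the core $C_c^\infty$, give

$$-\dot K(t)=-2\langle\mathcal Lu_t,u_t\rangle\ge2\gamma K_2(t),\qquad \gamma:=\lambda_{\min}(F). \tag{5}$$

A *pre-equilibrium break time* is a time $t>0$ with $\dot K(t)=0$ and $K(t)>0$. We will use the exponents

$$\nu:=\frac2{d-2},\qquad \sigma:=\frac32-\frac2d,\qquad \kappa:=\frac52-\frac1d,\qquad a_d:=\frac{\sigma+1}{\kappa}=\frac{5d-4}{5d-2}<1 .$$

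## 3. Mechanical Similarity and Regularity in Time

**Lemma 1.** *For any $\tau\in(0,1]$, there are $c,C>0$ with the following property. If $\varphi\in L^2(\mu)$, then $u:=\mathrm e^{\tau\mathcal L}\varphi$ is in the domain of every power of $\mathcal L$, satisfies $\|\mathrm e^{cH}u\|\le C\|\varphi\|$, and*

$$\|\mathcal L^ku\|\le(Ck^\sigma)^k\|\varphi\|,\qquad \|\mathrm e^{cH}\partial_q^\alpha u\|\le(Ck^\sigma)^k\|\varphi\|,\qquad |\alpha|=k\ge1. \tag{6}$$

*If $\deg(V-V_d)\le d/2+1$, the first inequality in (6) holds with $\sigma$ replaced by $1$.*

*Proof.* By density and closedness of the operators, it suffices to take $\varphi\in C_c^\infty$. Put $\varphi_s:=\mathrm e^{s\mathcal L}\varphi$. The growth bounds of Lemma 4 justify the integrations by parts below.

*Two deformations.* Fix a smooth function $\zeta$ on $[0,\tau]$ which equals $0$ near $0$ and $1$ near $\tau$. For small real $\varepsilon$, let $\theta:=1+\varepsilon\dot\zeta$, $\lambda:=\theta^{-\nu}$ and

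$$v(s,x):=\varphi_{s+\varepsilon\zeta}\Big(\lambda q,\ \frac{\lambda p-\dot\lambda q}{\theta}\Big). \tag{7}$$

The chain rule gives

$$\partial_sv=p^{\mathrm T}\partial_qv+\Big(l-\frac{\theta^2}{\lambda}\nabla V(\lambda q)\Big)^{\mathrm T}\partial_pv+\frac{\theta^3}{\lambda^2}\Delta_Fv,$$

where

$$l:=-\theta F\Big(p-\frac{\dot\lambda}{\lambda}q\Big)+\Big(\frac{2\dot\lambda}\lambda-\frac{\dot\theta}\theta\Big)p-\frac\theta\lambda\frac{\mathrm d}{\mathrm ds}\Big(\frac{\dot\lambda}\theta\Big)q$$

is linear in $x$. Since $\theta^2\lambda^{d-2}=1$, the leading force $\theta^2\lambda^{-1}\nabla V_d(\lambda q)=\nabla V_d(q)$ does not depend on $\varepsilon$.

The second deformation, for $y\in\mathbb R^n$ with $|y|\le1$, is

$$v(s,x):=\varphi_s(q+\varepsilon\zeta y,\ p-\varepsilon\dot\zeta y). \tag{8}$$

It satisfies

$$\partial_sv=\mathcal Lv+\big(\nabla V(q)-\nabla V(q+\varepsilon\zeta y)+\varepsilon\dot\zeta Fy-\varepsilon\ddot\zeta y\big)^{\mathrm T}\partial_pv .$$

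In both cases, the coefficients are holomorphic in $\varepsilon$ on a fixed disc. The $\varepsilon$-dependent part of the drift is the sum of a linear function of $p$ and a polynomial in $q$ of degree at most $d-2$. Hence the Taylor coefficients $v_j:=\partial_\varepsilon^jv|_{\varepsilon=0}/j!$ satisfy

$$\partial_sv_j=\mathcal Lv_j+\sum_{i=1}^j\mathcal B_iv_{j-i},\qquad \mathcal B_i=c_i(s)\Delta_F+b_i(s,x)^{\mathrm T}\partial_p,$$

where

$$|c_i|\le C^i,\qquad |b_i|\le C^i(1+H)^\vartheta,\qquad \vartheta:=1-2/d\ge1/2. \tag{9}$$

If $\deg(V-V_d)\le d/2+1$, we can instead take $\vartheta=1/2$ for (7). The initial values are $v_0(0)=\varphi$ and $v_j(0)=0$ for $j\ge1$. At the other end, $k!\,v_k(\tau)$ equals $\mathcal L^ku$ for (7) and $(y^{\mathrm T}\partial_q)^ku$ for (8).

*Weighted energy estimate.* Fix $k\ge1$. For small constants $b,\epsilon>0$ and $0\le j\le k$, define

$$\omega:=\epsilon\sqrt k\,(H+k)^{-\vartheta}\le\epsilon,\qquad \Phi_j:=b^2s^3H-bs^2q^{\mathrm T}p+j\ln\omega,\qquad w_j:=\mathrm e^{\Phi_j}v_j .$$

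For small $b$, we have $\mathrm e^{2\Phi_j}\le C\mathrm e^{H/2}$. Since $k|p|/(H+k)\le\sqrt k$,

$$|\partial_p\Phi_j|\le b^2|p|+bs^2|q|+\sqrt k. \tag{10}$$

With $|y|_F^2:=y^{\mathrm T}Fy$, integration by parts yields

$$
\begin{aligned}
I_j&:=\langle\mathrm e^{2\Phi_j}v_j,\ \mathcal Lv_j+v_j\partial_s\Phi_j\rangle\\
&=\int\big(\partial_s\Phi_j-\mathcal X\Phi_j+|\partial_p\Phi_j|_F^2\big)w_j^2\,\mathrm d\mu-\int|\partial_pw_j|_F^2\,\mathrm d\mu\\
&\le\int\big(\partial_s\Phi_j-\mathcal X\Phi_j+C|\partial_p\Phi_j|^2\big)w_j^2\,\mathrm d\mu-\frac\gamma2\|\partial_pw_j\|^2-\frac\gamma4\|\mathrm e^{\Phi_j}\partial_pv_j\|^2 .
\end{aligned}
$$

Because $\mathcal XH=0$,

$$\partial_s\Phi_j-\mathcal X\Phi_j=3b^2s^2H-2bs\,q^{\mathrm T}p+bs^2(|p|^2-q^{\mathrm T}\nabla V).$$

By (4), (10) and $2s|q^{\mathrm T}p|\le|p|^2+s^2|q|^2$, the factor multiplying $w_j^2$ in the upper bound for $I_j$ is at most $Cb|p|^2+Ck$ for small $b$. The Gaussian inequality $\||p|w\|^2\le4\|\partial_pw\|^2+2n\|w\|^2$ then allows $b$ to be fixed, independently of $k$ and $\epsilon$, so that

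$$I_j\le Ck\|w_j\|^2-\frac\gamma4\|\mathrm e^{\Phi_j}\partial_pv_j\|^2. \tag{11}$$

In the terms with $\mathcal B_i$, we integrate $\Delta_F$ by parts once. We use (9) along with

$$|2\partial_p\Phi_j-p|\le C(H+k)^\vartheta,\qquad \mathrm e^{\Phi_j}=\omega^i\mathrm e^{\Phi_{j-i}},\qquad \omega^i(H+k)^\vartheta\le\epsilon^i\sqrt k$$

to obtain

$$|\langle\mathrm e^{2\Phi_j}v_j,\mathcal B_iv_{j-i}\rangle|\le(C\epsilon)^i\,\|\mathrm e^{\Phi_{j-i}}\partial_pv_{j-i}\|\,\big(\|\mathrm e^{\Phi_j}\partial_pv_j\|+\sqrt k\,\|w_j\|\big). \tag{12}$$

Let $E:=\sum_{j\le k}\|w_j\|^2$ and $D:=\sum_{j\le k}\|\mathrm e^{\Phi_j}\partial_pv_j\|^2$. For $\epsilon$ small enough, independently of $k$, summation of (11), (12) gives

$$\tfrac12\dot E\le CkE-\tfrac\gamma4D+C\epsilon\,(D+\sqrt{kED})\le CkE .$$

Therefore, $E(\tau)\le\mathrm e^{Ck}\|\varphi\|^2$.

Since $q^{\mathrm T}p=o(H)$ at infinity, $\Phi_0(\tau)\ge2cH-C$ for some $c>0$. The term $j=0$ with $k=1$ gives the bound on $\|\mathrm e^{cH}u\|$. The term $j=k$, together with $(1+H/k)^{\vartheta k}\le C^k\mathrm e^{cH}$, gives

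$$\|\mathrm e^{cH}k!\,v_k(\tau)\|\le(Ck^{\vartheta+1/2})^k\|\varphi\|.$$

This proves (6), since polarisation recovers $\partial_q^\alpha$ from the operators $(y^{\mathrm T}\partial_q)^k$, $|y|\le1$, at the cost of a factor $k^k/k!\le\mathrm e^k$. The choice $\vartheta=1/2$ proves the last assertion. ∎

## 4. Blow-up in Complex Time

We now rescale the system to a high energy level. For an integer $m\ge1$, put $R:=m^{1/d}$ and $\Omega:=R^{d/2-1}\ge R$. The substitution $(q,p)\mapsto(Rq,\sqrt m\,p)$ transforms $\mathcal L$ into $\Omega\mathcal L_m$, where

$$\mathcal L_m:=\mathsf a_m^{\mathrm T}\partial_x+\frac1{m\Omega}\Delta_F,\qquad \mathsf a_m(x):=\big(p,\ -R^{1-d}\nabla V(Rq)-\Omega^{-1}Fp\big). \tag{13}$$

On bounded subsets of $\mathbb C^{2n}$, we have $\mathsf a_m=(p,-\nabla V_d(q))+O(1/R)$.

Let $\mathbb D_\rho\subset\mathbb C^{2n}$ be the closed polydisc of radius $\rho$ centred at the origin. Cauchy's estimates, applied in $j$ steps of length $1/j$, cost a factor $C(j+j^2/(m\Omega))$ per step. Hence every polynomial $\varphi$ satisfies

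$$\frac{|\mathcal L_m^j\varphi(x)|}{j!}\le C_\rho^{\,j}\sup_{x+\mathbb D_1}|\varphi|,\qquad x\in\mathbb D_\rho,\quad 0\le j\le m. \tag{14}$$

The next lemma shows that, for a function of position which is not nearly constant, the left-hand side at $j=m$ cannot be too small.

**Lemma 2.** *There are constants $\rho\ge1$ and $r,C>0$ such that the following holds for any $B\ge1$ and all $m\ge m_0(B)$. If a polynomial $\varphi$ depends only on $q$ and*

$$\sup_{\mathbb D_{\rho+1}}|\varphi|\le B^m,\qquad \sup_{\mathbb D_\rho}\frac{|\mathcal L_m^m\varphi|}{m!}\le(4\rho)^{-m}, \tag{15}$$

*then $|\varphi(q)-\varphi(0)|\le C2^{-m}$ for $|q|\le r$.*

*Proof.* Replacing $B$ with $2B$, we may assume that $\varphi(0)=0$.

*A family of trajectories.* Let $q_*$ minimise $V_d$ on the real unit sphere, and put $v_*:=dV_d(q_*)>0$. The function $V_d(q)-V_d(q_*)|q|^d$ attains its minimum at $q_*$, so that

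$$\nabla V_d(q_*)=v_*q_*,\qquad V_d''(q_*)\succeq v_*I_n .$$

Choose $c_*\in\mathbb C$ and a real symmetric matrix $N\succeq\nu I_n$ such that

$$c_*^{d-2}=-\frac{\nu(\nu+1)}{v_*},\qquad N(N+I_n)=\frac{\nu(\nu+1)}{v_*}V_d''(q_*).$$

On the Riemann surface of $\ln z$, the function $c_*z^{-\nu}q_*$ solves $q''=-\nabla V_d(q)$ and blows up at $z=0$. The variational equation along it is $y''=z^{-2}N(N+I_n)y$, which has the solutions $z^{-N}h$, $h\in\mathbb C^n$.

For $|z_1|=1$, with $0\le\arg z_1\le2\pi/\nu$, define

$$q_h(z):=c_*z^{-\nu}q_*+(z/z_1)^{-N}h,\qquad x_1:=(q_h(z_1),q_h'(z_1)).$$

Put $Z:=8^{1/\nu}$. Consider the paths $z(s)$, $0\le s\le1$, which go radially from $z_1$ to $Zz_1$ and then follow the circle $|z|=Z$ through an angle of at most $2\pi$. Parameterise them with uniformly bounded speed, and denote the endpoint by $z_2$. Let $\Psi_s(\xi)$ solve

$$\partial_s\Psi_s=\dot z(s)\,\mathsf a_m(\Psi_s),\qquad \Psi_0(\xi)=x_1+\xi .$$

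The paths form a compact family which avoids $z=0$. By smooth dependence on initial data and coefficients, the following statements hold uniformly for small $|h|$, $|\xi|$ and $1/R$. The solution exists on $[0,1]$ and is holomorphic in $\xi$. The quantities $\Psi_s$, $\partial_\xi\Psi_s$, $(\partial_\xi\Psi_s)^{-1}$ and $\partial_\xi^2\Psi_s$ are bounded. The position component of $\Psi_1(\xi)$ is

$$q_h(z_2)+O(|h|^2+|\xi|+1/R).$$

Fix $r>0$ so small that this error is at most $r/8$ whenever $|h|\le r$, $|\xi|\le r^2$ and $R\ge r^{-2}$. Introduce the convex balanced set

$$\mathcal C:=\{\zeta q_*+h:\ \zeta\in\mathbb C,\ h\in\mathbb C^n,\ |\zeta|\le|c_*|,\ |h|\le r\}.$$

Since $N\succeq\nu I_n$, both $|z_2^{-\nu}|$ and the operator norm of $(z_2/z_1)^{-N}$ are at most $1/8$. Therefore,

$$\text{the position component of }\Psi_1(\xi)\text{ belongs to }\tfrac14\mathcal C. \tag{16}$$

Fix $\rho\ge2Z$ so that all these trajectories lie in $\mathbb D_\rho$.

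*Transport along the trajectories.* Consider the polynomial

$$Y(z,x):=\sum_{j<m}\frac{z^j}{j!}\mathcal L_m^j\varphi(x).$$

For $|z|\le\rho$ and $x\in\mathbb D_\rho$, the bounds (14), (15) give

$$|Y|\le(CB)^m,\qquad |(\partial_z-\mathcal L_m)Y|=\frac{|z^{m-1}\mathcal L_m^m\varphi|}{(m-1)!}\le2^{-m}.$$

Let $U(s,\xi):=Y(z_2-z(s),\Psi_s(\xi))$, where the difference of times is taken in $\mathbb C$. By (13),

$$\partial_sU=\frac1{m\Omega}\mathcal A_sU+g,\qquad |g|\le C2^{-m}.$$

Here, $\mathcal A_s$ is the operator $-\dot z(s)\Delta_F$ written in the coordinates $\xi$. It has order two and bounded holomorphic coefficients. Thus $U=U_0+\mathcal IU$, where

$$U_0(s,\xi):=U(1,\xi)-\int_s^1g\,\mathrm ds',\qquad (\mathcal IU)(s,\cdot):=-\frac1{m\Omega}\int_s^1\mathcal A_{s'}U(s',\cdot)\,\mathrm ds'.$$

Since $Y(0,\cdot)=\varphi$, (16) implies that $|U_0|\le\sup_{\mathcal C/4}|\varphi|+C2^{-m}$.

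The $i$th power of $\mathcal I$ is an integral over a simplex of volume $1/i!$. Use Cauchy's estimates on nested balls whose radii decrease by $r^2/i$. For any bounded function $G(s,\xi)$, holomorphic in $|\xi|<r^2$, they give

$$|(\mathcal I^iG)(0,0)|\le\frac1{i!}\Big(\frac{Ci^2}{m\Omega}\Big)^i\sup|G|\le\Big(\frac{C_1i}{m\Omega}\Big)^i\sup|G|.$$

The right-hand side is at most $2^{-i}\sup|G|$ for $i\le i_*:=\lfloor m\Omega/(2C_1)\rfloor$. Apply this to the identity

$$U=\sum_{i<i_*}\mathcal I^iU_0+\mathcal I^{i_*}U.$$

Since $\Omega\to\infty$, we have $2^{-i_*}(CB)^m\le2^{-m}$ for $m\ge m_0(B)$. Consequently,

$$|Y(z_2-z_1,x_1)|=|U(0,0)|\le2\sup_{\mathcal C/4}|\varphi|+C2^{-m}. \tag{17}$$

*The maximum principle.* Inequality (17) bounds the polynomial $z\mapsto Y(z-z_1,x_1)$ on the whole circle $|z|=Z$. It therefore also bounds its value at $z_1$, which is $\varphi(c_*z_1^{-\nu}q_*+h)$. As $z_1$ varies, $c_*z_1^{-\nu}$ covers the circle $|\zeta|=|c_*|$. The maximum principle in $\zeta$ now gives

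$$\sup_{\mathcal C}|\varphi|\le2\sup_{\mathcal C/4}|\varphi|+C2^{-m}.$$

By the Schwarz lemma on complex lines through the origin, $\sup_{\mathcal C/4}|\varphi|\le\frac14\sup_{\mathcal C}|\varphi|$. Hence $\sup_{\mathcal C}|\varphi|\le C2^{-m}$, and $\mathcal C$ contains the ball of radius $r$. ∎

## 5. Time Derivatives at Local Equilibria

In this section, $\psi\in\mathcal D$ depends only on the position. For an integer $\ell\ge1$, we examine the consequences of the bounds

$$\|\mathcal L^j\psi\|\le\frac{\ell^{\kappa j}}{j!}. \tag{18}$$

The tensor $\nabla^j\psi$ of $j$th derivatives carries the Euclidean norm.

**Lemma 3.** *For every $j\ge0$,*

$$\|\nabla^j\psi\|\le\|\mathcal L^j\psi\|/\sqrt{j!}\,. \tag{19}$$

*Furthermore, there is a constant $C_2$, independent of $\ell$ and $\psi$, such that (18) for $0\le j\le\ell$ implies*

$$\big\|\psi\,\mathbf 1_{\{|q|>C_2\ell^{1/d}\}}\big\|\le2^{-\ell}. \tag{20}$$

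*Proof.* The function $\mathcal L^j\psi$ is a polynomial in $p$ of degree at most $j$, whose part of degree $j$ is $\sum_{|\alpha|=j}\frac{j!}{\alpha!}p^\alpha\partial^\alpha\psi$. Its projection onto the Hermite polynomials of degree $j$ has squared Gaussian norm

$$\sum_{|\alpha|=j}\frac{j!^2}{\alpha!}(\partial^\alpha\psi)^2=j!\,|\nabla^j\psi|^2.$$

Integration over $q$ proves (19).

Let $w:=|q|^{d-1}$, $1\le i\le\ell$ and $s:=2(d-1)i$. For a tensor field $g(q)$ with entries in $\mathcal D$, integration of the divergence of $|q|^{s-d}|g|^2\mathrm e^{-V}q$ gives

$$\int|q|^{s-d}(q^{\mathrm T}\nabla V-n-s+d)\,|g|^2\,\mathrm d\mu\le2\|w^ig\|\,\|w^{i-1}\nabla g\|.$$

By (4), the factor multiplying $|g|^2$ is at least $2c|q|^s-C\ell|q|^{s-d}$, and hence at least $c|q|^s-(C\ell)^{s/d}$ with a larger $C$. It follows that

$$\|w^ig\|\le C\|w^{i-1}\nabla g\|+(C\ell^{1-1/d})^i\|g\|.$$

By (18), (19),

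$$\|\nabla^j\psi\|\le\ell^{(1-1/d)j}(\ell^j/j!)^{3/2}\le\ell^{(1-1/d)j}\mathrm e^{3\ell/2},\qquad j\le\ell.$$

Iteration with $g=\nabla^j\psi$ and $i=\ell-j$ therefore yields

$$\|w^\ell\psi\|\le C^\ell\sum_{j=0}^\ell\ell^{(1-1/d)(\ell-j)}\|\nabla^j\psi\|\le(C\ell^{1-1/d})^\ell .$$

This implies (20) when $C_2^{d-1}\ge2C$. ∎

**Theorem 1.** *Under (3), there are an integer $A\ge1$ and constants $C,\ell_0$ with the following property. If $\ell\ge\ell_0$, and a function $\psi\in\mathcal D$ of the position has zero mean and satisfies (18) for $0\le j\le3A\ell$, then $\|\psi\|\le C2^{-\ell}$.*

*Proof.* Put $m:=A\ell$, $\delta:=A^{-\kappa}$ and $\psi_m(q):=\psi(Rq)$, with $R$, $\Omega$ as in Section 4. Until $A$ is chosen, all constants are independent of it.

On the real cube $\mathcal Q:=[-1,1]^{2n}$, the density of the rescaled measure $\mu$ is at least $C^{-m}$. Also, $R\ell^\kappa=\delta m^{5/2}$, $\ell^\kappa/\Omega=\delta m^2$ and $m^j/j!\le\mathrm e^m$. Hence (18), (19) give, for $j\le3m$,

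$$
\begin{aligned}
\frac{\|\nabla^j\psi_m\|_{L^2(\mathcal Q)}}{j!}&\le C^m\delta^j\Big(\frac{m^j}{j!}\Big)^{5/2}\le C^m\delta^j,\\
\frac{\|\mathcal L_m^j\psi_m\|_{L^2(\mathcal Q)}}{j!}&\le C^m\delta^j\Big(\frac{m^j}{j!}\Big)^{2}\le C^m\delta^j .
\end{aligned}\tag{21}
$$

For $m\ge n$, the Sobolev embedding with $n$ additional derivatives leads to

$$\sup_{[-1,1]^n}|\partial^\alpha\psi_m|\le C^m\delta^jj!,\qquad |\alpha|=j\le2m. \tag{22}$$

Let $\varphi$ be the Taylor polynomial of $\psi_m$ of degree $2m-1$ at the origin, and let $\rho$, $r$ be as in Lemma 2. By (22) and (14),

$$\sup_{\mathbb D_{\rho+2}}|\varphi|\le C^m,\qquad \sup_{\mathbb D_{\rho+1}}\frac{|\mathcal L_m^m\varphi|}{m!}\le C^m. \tag{23}$$

For $q\in[-1,1]^n$, Taylor's formula and (22) with $j=2m$ give

$$\sum_{|\alpha|\le m}\frac{|\partial^\alpha(\psi_m-\varphi)(q)|}{\alpha!}\le C^m\delta^{2m}(2m)!\sum_{i\le m}\frac{n^i}{i!}\frac{n^{2m-i}}{(2m-i)!}\le(C\delta)^m .$$

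The value of $\mathcal L_m^m(\psi_m-\varphi)$ at $(q,p)$ depends only on the Taylor polynomial of $\psi_m-\varphi$ of degree $m$ at $q$. The last display bounds this polynomial on the unit polydisc about $q$. Hence (14) gives $|\mathcal L_m^m(\psi_m-\varphi)|/m!\le(C\delta)^m$ on $\mathcal Q$, and, by (21),

$$\|\mathcal L_m^m\varphi\|_{L^2(\mathcal Q)}/m!\le(C\delta)^m.$$

In view of (23), Lemma 5 in Appendix B extends this smallness to the complex domain:

$$\sup_{\mathbb D_\rho}|\mathcal L_m^m\varphi|/m!\le(C\delta^\theta)^m,$$

where $\theta>0$ depends only on $n$ and $\rho$.

Now choose $A$ so large that $C\delta^\theta\le1/(4\rho)$ and $rA^{1/d}\ge C_2$, where we may assume $r\le1$. For large $\ell$, Lemma 2 applies to $\varphi$. Increasing $A$ if necessary, we also have $|\psi_m-\varphi|\le(C\delta)^m\le2^{-m}$ on $[-1,1]^n$. Therefore,

$$|\psi(q)-\psi(0)|\le C2^{-\ell},\qquad |q|\le C_2\ell^{1/d}.$$

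This ball has probability at least $1/2$ for large $\ell$. Since $\psi$ has zero mean, (20) then implies $|\psi(0)|\le C2^{-\ell}$. Another application of (20) gives $\|\psi\|\le C2^{-\ell}$. ∎

## 6. Lower Bound for $\chi^2$-Divergence Dissipation

**Theorem 2.** *Suppose the system (2) satisfies (3). For any $\tau>0$ and $a\in(a_d,1)$, there is $c>0$ such that*

$$-\dot K(t)\ \ge\ 2\gamma K_2(t)\ \ge\ c\,K(t)\exp\Big(-\Big(\ln\frac{K(t-\tau)}{K(t)}\Big)^a\Big) \tag{24}$$

*for every initial distribution with $K(0)<\infty$ and every $t\ge\tau$ with $K(t)>0$. In particular, there are no pre-equilibrium break times. Moreover, for any $\delta>0$, there is $c_\delta>0$, also independent of $t$ and of the initial distribution, such that*

$$-\dot K(t)\ \ge\ c_\delta\,\frac{K(t)^{1+\delta}}{K(t-\tau)^\delta} \tag{25}$$

*under the same conditions.*

*Proof.* Since $K$ is nonincreasing, we may assume that $\tau\le1$. Fix $a'\in(a_d,a)$. We claim that, for all sufficiently large integers $J$ and all $\varphi\in L^2(\mu)$ of zero mean, the function $u:=\mathrm e^{\tau\mathcal L}\varphi$ satisfies

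$$\|u\|=1,\quad\|\varphi\|\le\mathrm e^J\qquad\Longrightarrow\qquad\|u-\Pi u\|>\epsilon_J:=\exp(-J^{a'}). \tag{26}$$

Put $\psi:=\Pi u$ and $w:=u-\psi$, and suppose, on the contrary, that $\|w\|\le\epsilon_J$.

Lemma 1 gives $\|\mathcal L^Ju\|\le(CJ^\sigma)^J$. By the interpolation inequality of Lemma 6 in Appendix B,

$$\|\mathcal L^ju\|\le2\,(C_3J^{\sigma+1})^j/j!,\qquad 0\le j<J. \tag{27}$$

Next, $\|\mathrm e^{cV}\partial^\alpha\psi\|\le\|\mathrm e^{cH}\partial_q^\alpha u\|$. Hence, by Lemma 1, $\psi\in\mathcal D$, and these norms are at most $J^{CJ}$ for $|\alpha|\le J$. Write

$$\mathcal L^J\psi=\sum_{|\alpha|\le J}\pi_\alpha(x)\,\partial^\alpha\psi.$$

The $\pi_\alpha$ are polynomials of degree at most $dJ$. Each of the $J$ applications of $\mathcal L$ multiplies the sum of the absolute values of all their coefficients by at most $CJ^2$. We also have $(1+|q|)^{dJ}\le(CJ)^J\mathrm e^{cV}$ and $\|(1+|p|)^{dJ}\|\le(CJ)^{dJ}$. It follows that $\|\mathcal L^J\psi\|\le J^{CJ}$.

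Since $\epsilon_J\ge\mathrm e^{-J}$, we obtain $\|\mathcal L^Jw\|\le\epsilon_JJ^{CJ}$ with a larger $C$. Lemma 6 now gives

$$\|\mathcal L^jw\|\le2\epsilon_JJ^{C_4j}/j!,\qquad 0\le j<J. \tag{28}$$

Let $\ell:=\lceil(C_3J^{\sigma+1})^{1/\kappa}\rceil$, which is of order $J^{a_d}$, and take $A$ from Theorem 1. Because $a_d<a'<1$, all large $J$ satisfy

$$\ell\ge\ell_0,\qquad 3A\ell<J,\qquad \epsilon_JJ^{3AC_4\ell}\le1 .$$

Adding (27) and (28), we find that $\|\mathcal L^j\psi\|\le4\ell^{\kappa j}/j!$ for $0\le j\le3A\ell$. Theorem 1, applied to $\psi/4$, gives

$$1=\|u\|\le\|\psi\|+\|w\|\le C2^{-\ell}+\epsilon_J.$$

This is impossible for $J\ge J_0$, with $J_0$ independent of $\varphi$, which proves (26).

Apply (26) to $\varphi:=u_{t-\tau}/\|u_t\|$ and $J:=\max(J_0,\lceil y/2\rceil)$, where $y:=\ln(K(t-\tau)/K(t))\ge0$. The result is

$$K_2(t)/K(t)\ge\exp(-2J^{a'})\ge c\exp(-y^a).$$

Together with (5), this proves (24). Taking $\tau=t$ excludes a pre-equilibrium break at any $t>0$. Finally, (25) follows because $y^a-\delta y$ is bounded above for $y\ge0$. ∎

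Theorem 2 shows that a solution with $K(0)<\infty$ is never at a local equilibrium other than $f_*$ at a positive time. For such solutions, it therefore also excludes the pre-equilibrium breaks of the Kullback-Leibler entropy studied in [20].

## 7. Sharpness of the Dissipation Bound

The delay $\tau>0$ is necessary in Theorem 2, since the system can be started at a local equilibrium. The next result concerns the exponent.

**Theorem 3.** *In addition to (3), suppose that $\deg(V-V_d)\le d/2+1$, which always holds for $d=4$. If $0<K(0)<\infty$, then $K(t)>0$ and $\dot K(t)<0$ for all $t>0$. Nevertheless, for every fixed $t>0$,*

$$\inf\frac{-\dot K(t)}{K(t)}=0, \tag{29}$$

*where the infimum is over the densities $f_0\ne f_*$ for which $f_0/f_*$ is smooth, positive and constant outside a compact set. Thus (25) fails at $\delta=0$.*

*Proof.* By the last assertion of Lemma 1 and contractivity, $\|\partial_s^k\mathrm e^{s\mathcal L}\varphi\|\le(C_\tau k)^k\|\varphi\|$ for $s\ge\tau$. Hence $s\mapsto\mathrm e^{s\mathcal L}\varphi$ is real analytic on $(0,\infty)$. If it vanishes at $s=t$, then it vanishes for all $s\ge t$, and therefore for all $s>0$, so that $\varphi=0$. Thus $\mathrm e^{t\mathcal L}$ is injective. This gives $K(t)>0$, and Theorem 2 gives $\dot K(t)<0$.

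By Lemma 4, the adjoint of $\mathrm e^{t\mathcal L}$ is also injective, so $\mathrm e^{t\mathcal L}$ has dense range. It commutes with $(I-\mathcal L)^{-1}$, and $C_c^\infty$ is a core. Hence $\mathrm e^{t\mathcal L}C_c^\infty$ is dense in the domain of $\mathcal L$ in the graph norm.

Take $\psi:=q_1-\int q_1\,\mathrm d\mu$ and $\varphi_i\in C_c^\infty$ such that $\mathrm e^{t\mathcal L}\varphi_i\to\psi$ in this norm. Then $\int\varphi_i\,\mathrm d\mu\to0$. For sufficiently small $\epsilon_i>0$, the function $u_0:=\epsilon_i(\varphi_i-\int\varphi_i\,\mathrm d\mu)$ defines an admissible initial density. Along this sequence,

$$\frac{-\dot K(t)}{K(t)}\ \to\ \frac{-2\langle\mathcal L\psi,\psi\rangle}{\|\psi\|^2}=\frac{-2\langle p_1,\psi\rangle}{\|\psi\|^2}=0 .$$

This proves (29). ∎

Neither part of (3) can simply be dropped, as the known Gaussian solutions show (cf. [2]). If $V$ is a positive definite quadratic form, then $f_t(x)=f_*(x-\bar x_t)$ is a solution for any trajectory $\bar x_t$ of (2) without noise. Given $t>0$, choose the trajectory with $\bar x_t=(\bar q,0)$ and $\bar q\ne0$. Then $K(0)<\infty$, $K(t)>0$ and $\dot K(t)=0$, so (25) fails for every $\delta$.

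The same construction in the first coordinate produces breaks for $V=q_1^2+q_2^4$ with $M=F=I_2$. This quartic potential is confining, but its leading form is only positive semi-definite.

## 8. Conclusion

For constant mass and damping matrices and polynomial potentials satisfying (3), the set of pre-equilibrium break times, shown in [21] to consist of isolated points, is empty whenever $K(0)<\infty$. After any positive delay, the dissipation controls the $\chi^2$-divergence at the same instant with any exponent above $1$. This range of exponents is optimal for all quartic potentials in the class and, more generally, when $\deg(V-V_d)\le d/2+1$. In particular, adding $\epsilon|q|^4$ to a harmonic potential removes its breaks for every $\epsilon>0$.

We do not claim that the threshold $a_d$ in the finer bound (24) is optimal. For $\deg(V-V_d)>d/2+1$, we have not decided whether (29) holds or whether equilibrium can be reached in finite time.

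## Appendix A. Properties of the transition semigroup

**Lemma 4.** *If $\varphi\in C_c^\infty$, then $\mathrm e^{t\mathcal L}\varphi$ and all its derivatives in $(t,x)$ are $O(\mathrm e^{cH})$ for every $c>0$, uniformly on bounded time intervals. The semigroup is strongly continuous and contractive on $L^2(\mu)$. The domain of its generator contains $\mathcal D$, and $C_c^\infty$ is a core. The adjoint semigroup is $\mathcal R\mathrm e^{t\mathcal L}\mathcal R$, where $(\mathcal R\varphi)(q,p):=\varphi(q,-p)$.*

*Proof.* For $0<c\le1$, we have $\mathcal L\mathrm e^{cH}\le c\,(\operatorname{Tr}F)\,\mathrm e^{cH}$. Hence the process does not explode, and $\mathbf E_x\mathrm e^{cH(Q_t,P_t)}\le\mathrm e^{Ct+cH(x)}$.

The noise is additive, so the derivatives of the flow with respect to $x$ satisfy linear ordinary differential equations. By Gronwall's lemma and induction on the order, each of them is bounded by

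$$C\exp\Big(C\int_0^t(1+|Q_s|^{d-2})\,\mathrm ds\Big).$$

Since $|q|^{d-2}=o(H)$, Jensen's inequality shows that every moment of this quantity is $O(\mathrm e^{cH(x)})$ for every $c>0$. Differentiation under the expectation and the backward equation give the first assertion.

These bounds justify $\frac{\mathrm d}{\mathrm dt}\int\mathrm e^{t\mathcal L}\varphi\,\mathrm d\mu=0$. Thus $\mu$ is invariant, contractivity follows from Jensen's inequality, and strong continuity follows by density. By Ito's formula, $C_c^\infty$ lies in the domain of the generator. Smooth cut-offs show that its closure in the graph norm contains $\mathcal D$.

The span of $\bigcup_{t\ge0}\mathrm e^{t\mathcal L}C_c^\infty$ lies in $\mathcal D$ and is dense and invariant, so it is a core. Hence $C_c^\infty$ is also a core. Finally, integration by parts on $C_c^\infty$ shows that the adjoint of $\mathcal L$ extends $\mathcal R\mathcal L\mathcal R$. Both operators generate contraction semigroups, so they coincide. ∎

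## Appendix B. Two interpolation inequalities

**Lemma 5.** *For any $\rho\ge1$, there are $C>0$ and $\theta\in(0,1)$, depending only on $n$ and $\rho$, such that every polynomial $G$ on $\mathbb C^{2n}$ satisfies*

$$\sup_{\mathbb D_\rho}|G|\le C\,\|G\|_{L^2(\mathcal Q)}^\theta\Big(\sup_{\mathbb D_{\rho+1}}|G|\Big)^{1-\theta},\qquad \mathcal Q=[-1,1]^{2n}.$$

*Proof.* Normalise the last supremum to $1$, and put $\epsilon:=\sup_{\mathcal Q}|G|$. The gradient of $G$ is bounded on $\mathcal Q$ by Cauchy's estimate, so $|G|\ge\epsilon/2$ on a subset of $\mathcal Q$ of volume at least $c\epsilon^{2n}$. Hence $\epsilon\le C\|G\|_{L^2(\mathcal Q)}^{1/(n+1)}$.

By the two-constants theorem [16, §4.3], there is $\theta_0=\theta_0(\rho)>0$ with the following property: a holomorphic function of one variable, bounded by $1$ on $|z|\le\rho+1$ and by $\epsilon$ on $[-1,1]$, is bounded by $\epsilon^{\theta_0}$ on $|z|\le\rho$. It remains to apply this in each of the $2n$ variables in turn. ∎

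The next lemma is a version of Gorny's inequality [9].

**Lemma 6.** *Let $w$ be in the domain of $\mathcal L^J$, with $\|w\|\le\epsilon$ and $\|\mathcal L^Jw\|\le\epsilon\Lambda^J$ for some $\Lambda>0$. Then*

$$\|\mathcal L^jw\|\le2\epsilon\,(2\mathrm e\Lambda J)^j/j!,\qquad 0\le j<J.$$

*Proof.* For $\|\varphi\|=1$, the function $s\mapsto\langle\mathrm e^{s\mathcal L}w,\varphi\rangle$ is bounded by $\epsilon$, and its $J$th derivative is bounded by $\epsilon\Lambda^J$. Put $h:=J/(\mathrm e\Lambda)$. Its Taylor polynomial $\pi$ of degree $J-1$ at $0$ satisfies $|\pi|\le\epsilon+\epsilon(\Lambda h)^J/J!\le2\epsilon$ on $[0,h]$. V. A. Markov's inequality [4, §5.2] for polynomials of degree at most $J$ gives

$$|\pi^{(j)}(0)|\le\Big(\frac2h\Big)^j\prod_{i=0}^{j-1}\frac{J^2-i^2}{2i+1}\ \sup_{[0,h]}|\pi|\le\frac{2\epsilon}{j!}\Big(\frac{2J^2}h\Big)^j .$$

Since $\pi^{(j)}(0)=\langle\mathcal L^jw,\varphi\rangle$, maximisation over $\varphi$ completes the proof. ∎
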